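\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\frakL}{\mathfrak{L}}
\newcommand{\frakM}{\mathfrak{M}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Almost linear size networks for linear systems]{Neural networks of almost linear size for diagonally dominant and finite element systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

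\begin{document}

\begin{abstract}
We show that one ReLU network with $\eta\,n^{o(1)}(\log\kappa)^{\calO(1)}\log^2(1/\epsilon)$ non-zero weights solves, with uniform error $\epsilon$, all symmetric diagonally dominant systems with $n$ unknowns, $\eta$ non-zero entries, and spectrum in $[1/\kappa,1]$. The entries, their positions, and the right-hand side are all inputs. The same holds for finite element discretizations of scalar diffusion problems on arbitrary shape-regular meshes, in any dimension and at any contrast. The previous bound was of order $\eta\sqrt\kappa$, up to logarithms, for a fixed sparsity pattern, and at least $\eta/2$ weights are necessary. Since networks are continuous, they cannot follow the discrete decisions of known fast solvers. Our main tool is a spectral sparsifier that depends continuously on the graph and is computed by a small network.
\end{abstract}

\maketitle

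\section{Introduction}

How large does a ReLU network have to be if it receives a sparse symmetric positive definite matrix $A\in\R^{n\times n}$ and a vector $r\in\R^n$, and is to return the solution of
\begin{equation}\label{eq:system}
Ax=r
\end{equation}
up to an error $\epsilon$, uniformly over a class of such data? We write $\eta$ for the number of non-zero entries of $A$ and $\kappa$ for a bound on its condition number. For finite element matrices, $\eta$ is proportional to $n$, while $\kappa$ grows under mesh refinement and with the contrast of the coefficient.

Based on the approximate multiplication of \cite{Yar17}, networks with more than $n^3$ weights that invert a matrix were constructed in \cite{KPRS22}, and the exponent was lowered to $\log_27$ in \cite{RBP26}. D\"orich, Maier, and Ullmer \cite{DMU26} treated \eqref{eq:system} directly. For a fixed sparsity pattern, they obtained $\eta\sqrt\kappa$ weights and $\sqrt\kappa$ layers, up to logarithms. They left open whether pre-conditioning can remove the factor $\sqrt\kappa$, and they noted that a variable pattern exceeds their bounds \cite[Sec.~7]{DMU26}. Multigrid cycles on nested meshes are emulated in \cite{HGE23}, but standard multigrid does not converge uniformly in the coefficient. General compilation theorems \cite{KBK26} turn a given real-valued circuit into a network and leave the task of finding the circuit.

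For conventional algorithms, the situation is much better. Symmetric diagonally dominant (SDD) systems can be solved in nearly linear time with randomization \cite{ST14,PS14} and in almost linear time without it \cite{CGL20}, and scalar finite element systems reduce to this case \cite{BHV08}. These solvers select trees, clusters, or edges depending on the input. A network is continuous and cannot branch; see \cite{HS23} for the same difficulty in flow problems. Rounding the input and simulating a Boolean circuit fails near the rounding thresholds and gives no uniform bound. Moreover, the central step of these solvers, passing to a sparse subgraph, cannot be performed continuously on all graphs (Remark~\ref{rem:obstruction}).

We prove that networks of almost linear size exist nevertheless. For SDD matrices and for scalar finite element matrices,
\[
\eta\,n^{o(1)}(\log\kappa)^{\calO(1)}\log^2(1/\epsilon)
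\]
weights suffice, and the pattern may be part of the input. For these classes, this settles both questions from \cite{DMU26}, with the optimal exponent of $\eta$. It also yields a fixed sequence of almost linearly many additions and multiplications that solves all such systems. We are not aware of an earlier almost linear bound in either model, even for a fixed three-dimensional grid with arbitrary coefficients of polynomial contrast.

The outer structure of our solver is known. We use the squaring identity of Peng and Spielman \cite{PS14} and a version of derandomized squaring \cite{RV05}. As in the work of Kyng, Meierhans, and Probst Gutenberg \cite{KMP22}, many accurate squarings alternate with one crude sparsification. The new ingredient is a \emph{continuous} sparsification. It is possible because the graphs inside the solver depend on only $\calO(\eta)$ real parameters, however many edges they have. Randomly placed thresholds are then nearly met by few edges, simultaneously for all inputs. We run a discrete search for short cycles, a tool for sparsification introduced in \cite{CGP18}, in a way that tolerates these few faults, and we verify its output by continuous operations.

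\subsection*{Outline of the paper}
Section~\ref{sec:notation} fixes the notation and recalls the bound of \cite{DMU26}. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:prelim} shows how a network can read from and write to input-dependent addresses. We construct the sparsifier in Section~\ref{sec:sparse} and the solver in Section~\ref{sec:solver}. Section~\ref{sec:ext} lists what remains open.

\section{Notation}\label{sec:notation}

Logarithms are to base two, and $\calO(\cdot)$ hides absolute constants. We set $\varrho(t)=\max\{0,t\}$, $\cl(t)=\min\{1,\varrho(t)\}$, and
\[
\Theta_n\coloneqq 2^{(\log n)^{2/3}(\log\log n)^{1/3}}=n^{o(1)},\qquad n\ge4 .
\]
For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. The symmetric $n\times n$ matrices with spectrum in $[\lambda,\Lambda]$ form the set $\Sigma^{\lambda,\Lambda}$. A symmetric matrix $P$ is SDD if $P_{ii}\ge\sum_{j\ne i}|P_{ij}|$ for all $i$.

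Matrices are passed to a network as \emph{coordinate lists}. Such a list of length $\eta$ consists of $\eta$ triples $(i,j,a)\in\{1,\dots,n\}^2\times\R$ in any order, where no position $(i,j)$ carries two non-zero values. It represents the matrix $\sum a\,e_ie_j^\top$. We use the same letter for a list and its matrix.

\begin{definition}
A neural network $\Phi$ with $\frakL(\Phi)$ layers is a composition of $\frakL(\Phi)$ affine maps, with $\varrho$ applied component-wise after all but the last. The number of non-zero entries in all its matrices and bias vectors, called weights, is $\frakM(\Phi)$.
\end{definition}

We build our networks in a more restrictive model.

\begin{definition}
A \emph{circuit} consists of an input layer and $D$ further layers, each with at most $w$ real values. Every value after the input layer equals one of
\[
1,\quad x,\quad x+y,\quad x-y,\quad x/2,\quad\varrho(x),
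\]
where $x,y$ are prescribed values of the preceding layer. We call $w$ the width and $D$ the depth. A map is \emph{$(N,b)$-simple} if it is computed by a circuit of width $Nb^{\calO(1)}$ and depth $b^{\calO(1)}$.
\end{definition}

Minima, maxima, absolute values, and $\cl$ have circuits of constant size. Generating or multiplying by a constant with $p$ binary digits takes constant width and depth $\calO(p)$. A circuit is $2^D$-Lipschitz in the maximum norm. If we carry each value $x$ as the pair $(\varrho(x),\varrho(-x))$, a circuit becomes a network with
\begin{equation}\label{eq:convert}
\frakL\le D+2,\qquad\frakM=\calO(wD),\qquad\text{weights in }\{0,\pm\tfrac12,\pm1,\pm2\}.
\end{equation}

\begin{definition}
An \emph{edge list} $G$ of length $N$ has \emph{slots} $j=1,\dots,N$. Slot $j$ holds labels $u_j,v_j\in[0,n]$ and a weight $\omega_j\in[0,1]$. If $\omega_j>0$, the labels must be distinct integers. The symmetric $n\times n$ matrix of the list is given by
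\[
x^\top Gx=\sum_{j:\,\omega_j>0}\omega_j(x_{u_j}-x_{v_j})^2,\qquad x_0\coloneqq0 .
\]
The list is \emph{normalized} if $G_{ii}\le1$ for all $i$. For a set $X$ of slots, $G[X,y]$ is the matrix obtained by keeping only these slots and giving them the weights $y_j$.
\end{definition}

A slot of weight zero may have non-integer labels, so an edge can move continuously while it is switched off. Computed labels are always clipped to $[0,n]$, and lists are padded with slots of weight zero when needed.

\begin{definition}
Let $h\ge1$ be an integer. A subset of some $\R^m$ is \emph{$h$-thin} if, for every integer $p\ge1$, it is a union of at most $2^{hp}$ sets of diameter at most $2^{-p}$ in the maximum norm.
\end{definition}

Every subset of $[0,n]^m$ is $\calO(m\log n)$-thin. By the Lipschitz bound,
\begin{equation}\label{eq:thin}
\text{a circuit of depth $D$ maps $h$-thin sets to $h(D+1)$-thin sets.}
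\end{equation}

For comparison, we state the best previous bound in our normalization.

\begin{theorem}[{cf.\ \cite[Thm.~3.2]{DMU26}}]\label{thm:DMU}
Fix a sparsity pattern with $\eta$ positions, $\kappa\ge2$, and $\epsilon\in(0,\frac12)$. There is a network with $\calO(\sqrt\kappa\log^2(n\kappa/\epsilon))$ layers and $\calO(\eta\sqrt\kappa\log^2(n\kappa/\epsilon))$ weights that approximates $A^{-1}r$ within $\epsilon$ for all $A\in\Sigma^{1/\kappa,1}$ with this pattern and all $r$ with $\norm r_2\le1$.
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Abstract results}

\subsubsection*{Solution of linear systems}
The first theorem covers every matrix $A$ that comes with a spectrally equivalent SDD matrix $P$. If $A$ is itself SDD, one takes $P=A$ and $\gamma=1$.

\begin{theorem}[Networks of almost linear size]\label{thm:main}
Let $n\ge4$, $n\le\eta\le2n^2$, $\kappa\ge2$, $\gamma\ge1$, and $\epsilon\in(0,\frac12)$. There is a network $\Phi$ with weights in $\{0,\pm\frac12,\pm1,\pm2\}$ such that
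\[
\norm{A^{-1}r-\Phi(A,P,r)}_2\le\epsilon
\]
for all $r$ with $\norm r_2\le1$ and all coordinate lists $A,P$ of length $\eta$ for which $A\in\Sigma^{1/\kappa,1}$, $P$ is SDD, and $A\preceq P\preceq\gamma A$. With an absolute constant $C$,
\begin{itemize}
\item[(i)] $\frakL(\Phi)\le(\Theta_n\gamma\log\kappa)^C\log^2(1/\epsilon)$,
\item[(ii)] $\frakM(\Phi)\le(\Theta_n\gamma\log\kappa)^C\log^2(1/\epsilon)\,\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:solver}.
\end{proof}

\begin{remark}
The exponent of $\eta$ is optimal. Let $\kappa\ge4$ and fix a symmetric pattern with $\eta$ positions that contains the diagonal. For $r=e_i$ and $j\ne i$, the solutions for the SDD matrices $\frac12I$ and $\frac12I-\frac14(e_ie_j^\top+e_je_i^\top)$ differ by more than $1$. A network therefore has to read a value from each off-diagonal pair, as well as every entry of $r$. Hence $\frakM(\Phi)\ge\eta/2$.
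\end{remark}

\begin{corollary}[Straight-line programs]\label{cor:slp}
In the setting of Theorem~\ref{thm:main}, the same accuracy is attained by a fixed sequence of at most $(\Theta_n\gamma\log\kappa)^{\calO(1)}\log^4(1/\epsilon)\,\eta$ additions, subtractions, and multiplications, starting from the inputs and the constant $\frac12$.
\end{corollary}

This is proved at the end of Section~\ref{sec:solver}.

\subsubsection*{Continuous sparsification}
The second theorem is the main step towards the first. The length of its output depends on the number of parameters of the family, and not on the length of the input.

\begin{theorem}[Sparsification of thin families]\label{thm:sparse}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, let $k\ge1$ be an integer, and put $b=2^k\log n$. Let $\calG$ be an $h$-thin family of normalized edge lists of length $N\le n^3$. Then an $(N,b)$-simple map sends every $G\in\calG$ to an edge list $\widetilde G$, using only edges of $G$, such that
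\begin{itemize}
\item[(i)] $\widetilde G$ has length at most $b^C(h+n^{1+1/k})$,
\item[(ii)] $\widetilde G\preceq G\preceq b^C\widetilde G+n^{-15}I$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:sparse}.
\end{proof}

\begin{remark}\label{rem:obstruction}
The term $h$ in (i) cannot be dropped, even for arbitrary continuous maps. Let $n=2q$ be large. Join each of $1,\dots,q$ to $0$ with weight $\frac12$. Join each of $q+1,\dots,2q$ to all of $1,\dots,q$ with non-negative weights of sum $1/n$. This $q^2$-thin family is a product $\Delta$ of $q$ simplices, and its eigenvalues are bounded below by a multiple of $n^{-3}$.

By (ii), a sparsifier keeps some weight at each of $q+1,\dots,2q$. Rescaling these weights to sum $1/n$ gives a continuous map $\Delta\to\Delta$. It maps each face into itself because no new edges appear. On $\partial\Delta$ it is thus homotopic to the identity, so it is surjective. For some input, the sparsifier therefore keeps all $q^2$ edges.
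\end{remark}

\subsection{Application to finite element methods}

Consider the operator $-\operatorname{div}(a\nabla\,\cdot)$ on a polytope in $\R^d$, with homogeneous Dirichlet conditions on a part of the boundary. We discretize with conforming Lagrange elements on a simplicial mesh and use the nodal basis. Fix $d$, the polynomial degree, a shape-regularity constant, and $\alpha\ge1$. Let $\mathcal F$ be the set of all resulting stiffness matrices for which the symmetric coefficient satisfies
\[
a_TI\preceq a(\cdot)\preceq\alpha\,a_TI\quad\text{on each element }T
\]
with some numbers $a_T>0$. No relation between different $a_T$ is required, and the mesh need not be quasi-uniform. For linear elements, every positive integrable scalar coefficient is covered, since only its element means matter.

\begin{corollary}\label{cor:fem}
Let $4\le n\le\eta\le n^2$, $\kappa=\Lambda/\lambda\ge2$, and $\epsilon\in(0,\frac12)$. There is a network $\Phi$ with $\norm{A^{-1}r-\Phi(A,r)}_2\le\epsilon$ for all coordinate lists $A\in\mathcal F\cap\Sigma^{\lambda,\Lambda}$ of length $\eta$ and all $r$ with $\norm r_2\le\Lambda$. It satisfies the bounds \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main}, where $\gamma$ depends only on the fixed parameters.
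\end{corollary}

\begin{proof}
The first layer divides the values of $A$ and $r$ by $\Lambda$, so let $\Lambda=1$. With the row sums $s_i$ of $A$, we have $x^\top Ax=\sum_{i<j}(-A_{ij})(x_i-x_j)^2+\sum_is_ix_i^2$. Define
\[
x^\top Px\coloneqq\sum_{i<j}\varrho(-A_{ij})(x_i-x_j)^2+\sum_i\varrho(s_i)x_i^2 .
\]
Then $P$ is SDD and $A\preceq P$. Extend $x$ by zero to the Dirichlet nodes, and let $u$ be the corresponding finite element function. The element matrices $A^{(T)}$ have vanishing row sums. Scaling and the equivalence of norms modulo constants on the reference element give
\begin{align*}
x^\top Px&\le\sum_T\sum_{i,j\in T}|A^{(T)}_{ij}|(x_i-x_j)^2
\lesssim\sum_Ta_T\operatorname{diam}(T)^{d-2}\sum_{i,j\in T}(x_i-x_j)^2\\
&\lesssim\sum_Ta_T\norm{\nabla u}_{L^2(T)}^2\le x^\top Ax .
\end{align*}
To obtain a list for $P$, replace each triple $(i,j,a)$ by $(i,j,-\min\{\varrho(-a),|i-j|\})$ and append $n$ diagonal triples. The required row sums are $(\eta,\log n)$-simple by Lemma~\ref{lem:memory} below. Now apply Theorem~\ref{thm:main} with length $\eta+n$.
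\end{proof}

\subsubsection*{Comparison with the previous bound}
On a quasi-uniform mesh with contrast $\zeta=\max a_T/\min a_T$, we have $\eta\lesssim n$ and $\kappa\lesssim\zeta n^{2/d}$. Let $\epsilon$ be a negative power of $n$. Up to logarithms, Theorem~\ref{thm:DMU} gives $\zeta^{1/2}n^{1+1/d}$ weights and $\zeta^{1/2}n^{1/d}$ layers. Corollary~\ref{cor:fem} gives $n^{1+o(1)}$ weights and $n^{o(1)}$ layers whenever $\log\zeta\le n^{o(1)}$, and one network serves all meshes.

\section{Preliminaries for the proofs}\label{sec:prelim}

From now on, $n$ exceeds a sufficiently large absolute constant, and $\tau$ is the power of two with $\frac12n^{-20}<\tau\le n^{-20}$.

The first lemma is the usual bit extraction \cite{BMM98}, with an additional output $\chi$ that vanishes whenever the simulated computation might be inconsistent.

\begin{lemma}[Boolean functions]\label{lem:bool}
Let $f$ map tuples of $b$-bit integers to tuples of integers and have a Boolean circuit of size $b^{\calO(1)}$. There is a $(1,b)$-simple map $z\mapsto(\tilde f(z),\chi(z))$ on real tuples, with $0\le\chi\le1$, such that
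\begin{itemize}
\item[(i)] $\tilde f(z)=f(z)$ and $\chi(z)=1$ for $z$ in the domain of $f$,
\item[(ii)] $\tilde f(z)$ lies in the range of $f$ whenever $\chi(z)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For each argument $z$ and $i=b-1,\dots,0$, put $t_i=\cl(z-2^i+1)$ and replace $z$ by $z-2^it_i$. For a $b$-bit integer, the $t_i$ are its digits. Evaluate the Boolean circuit on the numbers $\cl(3t_i-1)$, with $\min$ for conjunction and $1-t$ for negation. Let $\chi=\varrho(1-3\sum\min\{t_i,1-t_i\})$, summing over all digits of all arguments. If $\chi>0$, then every $\cl(3t_i-1)$ is $0$ or $1$.
\end{proof}

Networks can sort exactly \cite{Bat68,Huy25}, and sorting is a known way to evaluate sums of one-dimensional distance kernels \cite{HWAH24}. We also need to return such sums to their original order without knowing the permutation.

\begin{lemma}[sorting and sums of ramps]\label{lem:ramps}
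Sorting $N\ge2$ reals is $(N,\log N)$-simple. So is the map
\[
\R^N\times\R^N\to\R^N,\qquad(t,p)\mapsto\Bigl(\sum_{j=1}^N\varrho(t_i-p_j)\Bigr)_{i=1}^N .
\]
\end{lemma}

\begin{proof}
Batcher's network \cite{Bat68} sorts with $\calO(\log^2N)$ rounds of comparators $(t,t')\mapsto(\min\{t,t'\},\max\{t,t'\})$. Given $z\in\R^N$, we sort it, keep all intermediate values, and consider $f(t)=\sum_j\varrho(t-z_j)$. At the sorted values we have $f(z_{(i)})=iz_{(i)}-\sum_{j\le i}z_{(j)}$, and prefix sums take depth $\calO(\log N)$. Since $f$ is non-decreasing and $N$-Lipschitz,
\[
f(t)=\min\bigl\{f(\max\{t,t'\}),\ f(\min\{t,t'\})+N\varrho(t-t')\bigr\}.
\]
Going through the comparators backwards thus yields all $f(z_i)$ in the original order. Apply this to $z=(t,p)$ and to $z=t$, and subtract.
\end{proof}

A \emph{table} of length $N$ consists of pairs $(a_j,y_j)\in\R\times[0,1]$ such that the \emph{address} $a_j$ is an integer whenever $y_j>0$. Its content at $q\in\mathbb Z$ is $y[q]=\sum_{j:\,a_j=q}y_j$.

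\begin{lemma}[memory]\label{lem:memory}
The following operations on tables of length $N$ are $(N,\log N)$-simple.
\begin{itemize}
\item[(i)] Reading: given $(a,y)$ and reals $q_1,\dots,q_N$, return $y[q_i]$ and $\sum_{q<q_i}y[q]$ for every integer $q_i$. The outputs for the other $q_i$ are unspecified.
\item[(ii)] Allocation: given a supply $(a,y)$ and requests $(a',y')$, return grants $g_i\in[0,y_i']$ such that the table $(a',g)$ satisfies $g[q]=\min\{y[q],y'[q]\}$ for all $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(t)=\sum_j\bigl(\varrho(t-a_j)-\varrho(t-a_j-y_j)\bigr)$. Terms with $y_j=0$ vanish, so $f(q)=\sum_{q'<q}y[q']$ for integers $q$. Evaluating $f(q_i)$ and $f(q_i+1)$ by Lemma~\ref{lem:ramps} proves (i).

For (ii), apply (i) to the table $(Na_j'+j-1,\,y_j')$ at the addresses $Na_i'+i-1$ and $Na_i'$. If $y_i'>0$, the difference of the two prefix sums is the total amount $e_i$ of the earlier requests at $a_i'$. Put $g_i=\min\{y_i',\varrho(y[a_i']-e_i)\}$. This is zero if $y_i'=0$. Otherwise it equals $\min\{y[a_i'],e_i+y_i'\}-\min\{y[a_i'],e_i\}$, and these terms telescope.
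\end{proof}

\begin{lemma}[matrix-vector product with variable pattern]\label{lem:matvec}
Let $N\ge n$ and $p\ge\log N$. There is a circuit of width $N(\log N)^{\calO(1)}$ and depth $(\log N)^{\calO(1)}+\calO(p)$ that computes $Mx$ with Euclidean error at most $2^{-p}$ whenever $\norm x_\infty\le2^p$ and $M$ is a coordinate list of length $N$ with values in $[-1,1]$. The same holds for edge lists.
\end{lemma}

\begin{proof}
By \cite[Prop.~2]{Yar17} and its proof, $t-\sum_{i=1}^q4^{-i}g_i(t)$ approximates $t^2$ on $[0,1]$ within $4^{-q}$, where $g_i$ is the $i$-fold iterate of the tent map. With Horner's rule and polarization, we can thus multiply on $[-1,1]^2$ within $2^{-3p}$ in constant width and depth $\calO(p)$.

Store the positive and negative parts of $2^{-p}x_j$ in two tables at address $j$. For each triple $(i,j,a)$, read $2^{-p}x_j$, multiply approximately by $a$, and clip the result to $[-|a|,|a|]$. Clipping does not increase the error. Store the positive and negative parts of the results at the addresses $i$, read at $1,\dots,n$, and scale back.

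An edge contributes four triples, and the index $0$ is ignored. If its weight is zero, clipping makes its contributions exactly zero, so its labels do not matter.
\end{proof}

The \emph{address of slot $j$} of an edge list is
\begin{equation}\label{eq:address}
\alpha_j=(n+1)^2j+(n+1)\min\{u_j,v_j\}+\max\{u_j,v_j\}.
\end{equation}
If $\omega_j>0$, this integer determines $j$ and $\{u_j,v_j\}$.

\begin{lemma}[compaction]\label{lem:compact}
Let $N'\le N\le2n^3$. An $(N,\log n)$-simple map sends each edge list $G$ of length $N$ with at most $N'$ positive weights to an edge list $G'$ of length $N'$, using only edges of $G$, with $G'\preceq G\preceq G'+2\tau NI$.
\end{lemma}

\begin{proof}
Let $M=(N+1)(n+1)^2$ and $z_j=\alpha_j+M\varrho(1-\omega_j/\tau)$. Then $z_j=\alpha_j<M$ if $\omega_j\ge\tau$, and $z_j\ge M$ if $\omega_j=0$. Hence the $N'$ smallest $z_j$ include the addresses of all slots with $\omega_j\ge\tau$. By Lemma~\ref{lem:bool}, decode each of these $N'$ numbers into an integer address and its two labels, and request the amount $\chi$ at this address from the supply $(\alpha,\omega)$. Use the grants as new weights. They add up to at most $\omega_j$ for slot $j$, with equality if $\omega_j\ge\tau$. Finally, $(x_u-x_v)^2\le2\norm x_2^2$ for all $u,v$.
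\end{proof}

\section{Continuous sparsification - proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

The plan is to fix a small random set $S$ of slots and to split the others into larger blocks. Short cycles will show that each block dominates a reweighting of $S$, which in turn dominates most of the block, both up to factors $b^{\calO(1)}$. Adding these reweightings replaces most of the graph by a single graph on $S$. All random choices are made once and then built into the circuit. As in \cite{Adl78}, a union bound shows that one choice works for all inputs.

In this section, $\ell=2^k$, $b=\ell\log n$, and $c_*=\log(1/\tau)$. We let $\calG$ be an $h$-thin family of normalized edge lists of length $N\le2n^3$. Put $\nu(c)=2^{-c}$ for $1\le c\le c_*$ and $\nu(c_*+1)=0$.

\begin{lemma}[weight classes]\label{lem:classes}
An $(N,\log n)$-simple map assigns a triple $(c_j,u_j',v_j')$ to each slot such that, for every $G\in\calG$, all but at most $2hc_*$ slots are \emph{regular}. This means that $c_j\in\{1,\dots,c_*+1\}$, that $u_j',v_j'\in\{0,\dots,n\}$, that $(u_j',v_j')=(u_j,v_j)$ if $c_j\le c_*$, and that
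\begin{equation}\label{eq:class}
\nu(c_j)\le\omega_j\le4\nu(c_j)+2\tau .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta_1,\dots,\theta_N$ independently and uniformly among the multiples of $\tau$ in $[1,2)$. Set
\[
c_j=1+\sum_{c=1}^{c_*}\cl\bigl(\tau^{-2}(\theta_j2^{-c}-\omega_j)\bigr),\qquad u_j'=\min\{u_j,\,n(c_*+1-c_j)\},
\]
and define $v_j'$ in the same way. If $\omega_j$ is farther than $\tau^2$ from all thresholds $\theta_j2^{-c}$, then $c_j-1$ counts the thresholds above $\omega_j$, and the slot is regular.

Split $\calG$ into at most $2^{2hc_*}$ sets of diameter at most $\tau^2$, and pick a reference list in each. For a fixed reference list, slot $j$ is within $2\tau^2$ of one of its thresholds with probability at most $5\tau c_*$. This happens for more than $2hc_*$ slots with probability at most $(5\tau c_*N)^{2hc_*+1}\le2^{-2hc_*-1}$. Some choice of the $\theta_j$ avoids this event for all reference lists, and we fix it.
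\end{proof}

A \emph{walk} of length $t$ is a string $(c;a_0,j_1,a_1,\dots,j_t,a_t)$ with distinct regular slots $j_p$ such that $c_{j_p}=c$ and $\{a_{p-1},a_p\}=\{u_{j_p}',v_{j_p}'\}$ for all $p$. A \emph{cycle} is a walk of length $\ell$ with $a_\ell=a_0$; vertices may repeat. We encode these strings as integers with $\calO(b)$ bits. Cycles are found by sorting and pairing, in the manner of \cite{BKW03,Wag02}.

\begin{lemma}[short cycles]\label{lem:cycles}
There is a number $F\le b^{\calO(1)}(h+n^{1+1/k})$ with the following property. For each set $U$ of slots whose size is divisible by $\ell$, a $(|U|,b)$-simple map computes reals $z_1,\dots,z_{|U|/\ell}$ from the triples of these slots. For every $G\in\calG$, all but at most $F$ of the $z_i$ are codes of cycles in $U$ that have no slot in common. We call these $z_i$, and their cycles, \emph{proper}.
\end{lemma}

\begin{proof}
Let $B$ be the smallest power of two with $B^k>n$, and write vertices with $k$ digits in base $B$. At level $i=0,\dots,k$ we hold $|U|/2^i$ reals. The proper ones encode slot-disjoint walks of length $2^i$ whose two end vertices agree in their first $i$ digits. For $i<k$, the leading bits of a code hold its \emph{key}, which consists of the class $c$, the first vertex, and the first $i+1$ digits of the last vertex. Proper codes of one level have at most $(c_*+1)(n+1)B$ different keys.

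At level $0$, we encode the slots by Lemma~\ref{lem:bool}, and the regular ones give the proper codes. To reach the next level, sort the reals and pair the first with the second, the third with the fourth, and so on. To each pair apply, by Lemma~\ref{lem:bool}, the Boolean function that reverses the first walk and appends the second. Declare the result proper if both arguments were proper and had the same key. In that case, its end vertices agree in their first $i+1$ digits.

Each improper real spoils at most one pair. The number of pairs of proper codes with different keys is at most the number of keys, since these codes are sorted by key. At level $k$, the proper walks are closed. The claim follows with $F=2hc_*+k(c_*+1)(n+1)B$.
\end{proof}

Given weights $y$, we call a slot \emph{deficient} if it is regular and $y_j<\nu(c_j)$. The next lemma moves weights from one set of slots to another. Its matrix inequality holds regardless of the values of the $z_i$, so faults affect only the count in (ii).

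\begin{lemma}[transfer]\label{lem:transfer}
There is an absolute constant $C_1\ge1$ with the following property. Let $U$ be as in Lemma~\ref{lem:cycles}, let $X\subset U$ be a uniformly random subset of prescribed size, and let $Y=U\setminus X$. Assume
\[
\mu\coloneqq|X|^2/|Y|\ge b^{C_1}(h+n^{1+1/k}).
\]
With probability at least $1-n^{-4}$, there is a $(|U|,b)$-simple map that acts as follows for all $G\in\calG$ and all weights $0\le y\le\omega$ on $Y$. From $y$, the slots in $U$, and their triples, it computes weights $0\le y'\le\omega$ on $X$ such that
\begin{itemize}
\item[(i)] $G[X,y']\preceq\ell\,G[Y,y]$,
\item[(ii)] the number of slots in $X$ that are irregular or deficient for $y'$ is at most $5\ell\mu$ plus the number of slots in $Y$ that are deficient for $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) \emph{The random choice.} The map $G\mapsto(z_i)$ from the last two lemmas has depth $D\le b^{\calO(1)}$ and does not depend on $X$. Split $\calG$ into at most $2^{h(D+1)}$ sets of diameter at most $2^{-D-1}$, and pick a reference list in each. If $G_0$ is the reference list for $G$, then $|z_i(G)-z_i(G_0)|\le\frac12$. If both numbers are proper, they are integers and hence equal. Thus all but at most $2\ell F$ slots of $U$ lie in cycles that are proper for both $G$ and $G_0$.

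Fix $G_0$ and draw the elements of $X$ one at a time. Call a draw a collision if it lies in a proper cycle of $G_0$ that contains an earlier draw. Given the earlier draws, this has probability at most $\ell|X|/|Y|$. By Chernoff's bound, more than $2\ell\mu$ collisions occur with probability at most $e^{-\ell\mu/3}$. For large $C_1$, we have $2^{h(D+1)}e^{-\ell\mu/3}\le n^{-4}$ and $\mu\ge3F$. We may therefore assume that, for every reference list, at most $4\ell\mu$ slots of $X$ share a proper cycle with another slot of $X$.

(b) \emph{The circuit.} Consider the Boolean function that reads an integer as a string $(c;a_0,j_1,\dots,j_\ell,a_\ell)$ and returns $\nu(c)/\tau$ together with the addresses $q_1,\dots,q_\ell$ formed from $(j_p,a_{p-1},a_p)$ as in \eqref{eq:address}. It returns zeros if an entry is out of range or if $a_\ell\ne a_0$. Apply it to each $z_i$ by Lemma~\ref{lem:bool}.

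Each pair $(i,p)$ with $1\le p\le\ell$ is a \emph{candidate} with target $q_p$. Read the content $w$ of the table $(\alpha_j,\omega_j)_{j\in X}$ at the target. The candidate requests the amount $\varrho(\min\{\chi,\nu(c),w\})$ at each $q_{p'}$ with $p'\ne p$. Allocate all requests from the supply $(\alpha_j,y_j)_{j\in Y}$. The \emph{value} of a candidate is the smallest of its grants. Store the values at the targets, read this table at $\alpha_j$ for $j\in X$, and clip the result to $[0,\omega_j]$. This defines $y_j'$. All tables are admissible, because a positive amount implies $\chi>0$ and hence integer addresses.

(c) \emph{Proof of \textup{(i)}.} For a candidate of positive value we have $a_\ell=a_0$, so
\[
(x_{a_{p-1}}-x_{a_p})^2\le\ell\sum_{p'\ne p}(x_{a_{p'-1}}-x_{a_{p'}})^2 .
\]
Multiply by the value and sum over the candidates. The left-hand side is at least $x^\top G[X,y']x$. The right-hand side is at most $\ell\,x^\top G[Y,y]x$, since the grants at an address do not exceed its supply.

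(d) \emph{Proof of \textup{(ii)}.} By (a), all but at most $2\ell F+4\ell\mu$ slots $j\in X$ are the only element of $X$ in some proper cycle of $G$. Discard $j$ if this cycle contains a deficient slot of $Y$, or a slot at whose address an improper $z_i$ makes a positive request. The second rule discards at most $\ell F$ slots.

Let $j$ be a remaining slot. It is regular, and it is not deficient if $\nu(c_j)=0$. Otherwise, the candidate of its cycle with target $\alpha_j$ requests exactly $\nu(c_j)$, by \eqref{eq:class}. The other candidates of this cycle request nothing, because their targets lie in $Y$. No other positive request reaches its addresses, so all grants equal $\nu(c_j)$ and $y_j'\ge\nu(c_j)$. The bound follows from $3\ell F\le\ell\mu$.
\end{proof}

\begin{lemma}[halving]\label{lem:halving}
Let $R=128\ell$, and let $s\ge R^2b^{C_1}(h+n^{1+1/k})$ be a power of two with $R^2s\le N\le n^3$. An $(N,b)$-simple map sends each $G\in\calG$ to edge lists $H$ of length $s$ and $G'$ of length $\lfloor N/2\rfloor$, both using only edges of $G$, such that
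\[
H\preceq G,\qquad G'\preceq G,\qquad G\preceq G'+4\ell^2R^3H+8\tau NI .
\]
\end{lemma}

\begin{proof}
Pad the lists to a length $s+tR^2s\le2N$ with an integer $t$, and apply Lemma~\ref{lem:classes}. Partition the slots uniformly at random into a set $S$ of size $s$ and blocks $Y_1,\dots,Y_t$ of size $R^2s$. Partition each $Y_i$ uniformly at random into $R^3$ pieces $X$ of size $s/R$. We use Lemma~\ref{lem:transfer} for all pairs $(S,Y_i)$ and $(X,S)$. Given its union, each pair is a uniformly random splitting with $\mu=s/R^2$. There are fewer than $n^4$ pairs, so we can fix a partition for which all transfers exist.

For each $i$, transfer the weights $\omega$ from $Y_i$ to $S$, and call the result $y^i$. No slot is deficient for $\omega$, so at most $5\ell s/R^2$ slots of $S$ are deficient for $y^i$. Then transfer $y^i$ from $S$ to each piece $X\subset Y_i$. This defines weights $y''$ outside $S$, and we put $y''=0$ on $S$. In each piece, at most $10\ell s/R^2\le|X|/8$ slots are irregular or deficient for $y''$.

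Let $H$ be the list on $S$ with weights $\ell^{-1}\sum_iy^i$. Part (i) of Lemma~\ref{lem:transfer} gives
\[
H\preceq\sum_iG[Y_i,\omega]\preceq G,\qquad
\sum_iG[Y_i,y'']\preceq\ell R^3\sum_iG[S,y^i]=\ell^2R^3H .
\]
In particular, the weights of $H$ are at most $1$, as $G$ is normalized. By \eqref{eq:class}, the weight $\varrho(\omega_j-4y_j''-2\tau)$ vanishes for every regular slot outside $S$ that is not deficient for $y''$. At most $s+2N/8\le N/2$ of these weights are positive. Lemma~\ref{lem:compact} compacts them to the list $G'$. The subtraction of $2\tau$ and the compaction each lose at most $4\tau NI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We apply Lemma~\ref{lem:halving} to $G$, then to $G'$, and so on, at most $3\log n$ times. The depth of each application is at most $b^{\calO(1)}$, independently of $h$ and $s$. By \eqref{eq:thin}, all families that occur are $hb^{\calO(1)}$-thin. Hence a single $s\le b^{\calO(1)}(h+n^{1+1/k})$ is admissible throughout. We stop as soon as the remainder $G^*$ is shorter than $R^2s$. With the lists $H_1,\dots,H_t$ produced on the way,
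\[
G\preceq G^*+4\ell^2R^3\sum_iH_i+16\tau NI,\qquad G^*+\sum_iH_i\preceq(t+1)G .
\]
Concatenate these lists and divide the weights by $2^{\lceil\log(t+1)\rceil}$. Since $16\tau N\le n^{-15}$, the result satisfies (i) and (ii).
\end{proof}

\section{Pre-conditioned iteration - proof of Theorem~\ref{thm:main}}\label{sec:solver}

The matrix $2G-G^2=I-(I-G)^2$ has about twice the smallest eigenvalue of $G$, but it may be dense. We first give a continuous version of derandomized squaring \cite{RV05}, with random shifts in the role of the expander as in \cite{AR94}.

\begin{lemma}[squaring]\label{lem:square}
Let $n\le N\le n^3$. An $(N,\log n)$-simple map sends every normalized edge list $G$ of length $N$ to a normalized edge list $G'$ of length at most $N\log^4n$ such that, with $Q=2G-G^2$,
\[
|x^\top(G'-Q)x|\le\frac{x^\top Qx}{\log n}+n^{-12}\norm x_2^2\qquad\text{for all }x\in\R^n .
\]
\end{lemma}

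\begin{proof}
(a) \emph{The graph.} For each vertex $w\ge1$, tile $[w-1,w)$ by marked intervals. Each edge at $w$ gives an interval whose length is its weight and whose mark is its other end. One more interval has length $1-G_{ww}$ and mark $w$. There are at most $3N$ intervals in total. Let $\varphi(t)$ be the mark at $t$, and let $f_w$ be the $1$-periodic function that equals $x_{\varphi(t)}$ on $[w-1,w)$. Let $g_u$ be the total weight between $u$ and $0$.

The mean of $f_w$ is $((I-G)x)_w$, and the mark $u\ge1$ covers total length $1-g_u$. Therefore
\begin{equation}\label{eq:var}
x^\top Qx=\sum_ug_ux_u^2+\sum_w\operatorname{Var}f_w .
\end{equation}
By Hoeffding's inequality and a union bound, there is a multiset $\Xi$ of multiples of $\tau$ in $[0,1)$, whose size is a power of two of order $\log^3n$, such that
\[
\psi_q\coloneqq\frac1{|\Xi|}\sum_{\xi\in\Xi}\cos(2\pi q\xi)\quad\text{satisfies}\quad|\psi_q|\le\frac1{\log n}\quad\text{for all integers }0<|q|<1/\tau .
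\]
Let $T_\xi$ rotate each $[w-1,w)$ by $\xi$. For each $\xi\in\Xi$, cut $[0,n)$ into pieces on which $\varphi$ and $\varphi\circ T_\xi$ are constant. A piece of length $\delta$ gives an edge of weight $\delta/(2|\Xi|)$ between these two marks. Add the edges of $G$ at $0$. The total weight at $u\ge1$ is then at most $g_u+(1-g_u)=1$. The quadratic form of this graph is \eqref{eq:var} with $\operatorname{Var}f_w=\sum_{q\ne0}|\hat f_w(q)|^2$ replaced by
\[
\frac1{2|\Xi|}\sum_{\xi\in\Xi}\int_0^1\bigl(f_w(t)-f_w(t+\xi)\bigr)^2\,dt=\sum_{q\ne0}(1-\psi_q)|\hat f_w(q)|^2 .
\]
The frequencies $|q|<1/\tau$ cause an error of at most $x^\top Qx/\log n$. Let $V_w$ be the variation of $f_w$ over one period. Then $|\hat f_w(q)|\le V_w/(2\pi|q|)$ and $\sum_wV_w\le6N\norm x_2$. The other frequencies thus contribute at most $36N^2\tau\norm x_2^2$.

(b) \emph{The circuit.} Slot $j$ gives an interval at $u_j$ with mark $v_j$ and length $\min\{\omega_j,u_j\}$, and likewise one at $v_j$. Lemma~\ref{lem:memory} yields the $G_{ww}$. Number the intervals by $0\le i<3N$, and store the length of the $i$th one at address $3Nw+i$, where $w$ is its vertex. The prefix sums give the left ends $a_i$ of all intervals of positive length. For the others, $a_i$ is some real number. Let $a_i'$ be $a_i$ plus the length, and let $m_i$ be the mark. With $\pi_i(t)=\varrho(nt/\tau)-\varrho(nt/\tau-m_i)$, we have
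\begin{equation}\label{eq:step}
\varphi(t)=\sum_i\bigl(\pi_i(t-a_i)-\pi_i(t-a_i')\bigr)
\end{equation}
whenever $t\in[0,n)$ has distance at least $\tau$ from the ends of all intervals of positive length. Intervals of length zero cancel in this sum. Lemma~\ref{lem:ramps} evaluates \eqref{eq:step} at $\calO(N)$ points at once. In the same way it evaluates $T_\xi t$, which is $t+\xi$ minus the indicator function of $\bigcup_w[w-\xi,w)$.

For each $\xi$, clip the numbers $a_i$, $a_i-\xi$, $a_i-\xi+1$, and $n$ to $[0,n]$ and sort them. They include all integers in $[0,n]$ and all points $w-\xi$, and they cut $[0,n)$ into at most $9N$ pieces of the kind required in (a). If a piece has length $\delta>2\tau$, then \eqref{eq:step} and its analogue correctly compute $\varphi(t)$, $T_\xi t$, and $\varphi(T_\xi t)$ at its midpoint $t$. We give each piece the two computed marks $u,v$ as labels and the weight
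\[
\min\bigl\{\varrho(\delta-2\tau)/(2|\Xi|),\ |u-v|\bigr\}.
\]
The edges of $G$ at $0$ are selected by the weights $\varrho(\omega_j-\min\{u_j,v_j\})$. The result is a normalized edge list of length at most $9N|\Xi|+N\le N\log^4n$. Shortening the pieces changes the quadratic form by at most $18N\tau\norm x_2^2$, and $54N^2\tau\le n^{-12}$.
\end{proof}

A \emph{program} is a fixed sequence of operations on vectors, starting from one input vector. Each operation adds or subtracts two earlier vectors, halves one, or multiplies one by the matrix of a given list of norm at most $2$.

\begin{proposition}[polynomial condition numbers]\label{prop:chain}
Let $n\le m\le4n^2$. From every edge list $G$ of length $m$ with $n^{-6}I\preceq G\preceq I$, an $(m,\Theta_n)$-simple map computes $\calO(\log n)$ edge lists. A program of length $\calO(\log n)$ in these lists applies a symmetric matrix $Z$ with
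\[
\Theta_n^{-\calO(1)}G^{-1}\preceq Z\preceq G^{-1}.
\]
\end{proposition}

\begin{proof}
Let $k=\lceil(\log n/\log\log n)^{1/3}\rceil$, $b=2^k\log n$, and $\beta=2b^C=2^{\calO(k)}$, with $C$ from Theorem~\ref{thm:sparse}. A \emph{round} consists of $k^2$ applications of Lemma~\ref{lem:square} followed by one of Theorem~\ref{thm:sparse}. We perform $\lceil21k^{-2}\log n\rceil$ rounds and obtain normalized lists $G=G_0,G_1,\dots,G_t$ with $t=\calO(\log n)$.

(a) \emph{Size.} The inputs lie in $[0,n]^{3m}$, and each step has depth $b^{\calO(1)}$, independently of the thinness parameter. By \eqref{eq:thin}, the possible values of each $G_i$ form an $mb^{\calO(1)}$-thin family. Theorem~\ref{thm:sparse} is applied to these families. Inductively, all lists have length at most
\[
b^{\calO(1)}(m+n^{1+1/k})(\log n)^{4k^2}\le m\,\Theta_n^{\calO(1)}\le n^3 .
\]
So all steps are admissible, and the whole map is $(m,\Theta_n)$-simple.

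(b) \emph{Spectrum.} We maintain $n^{-6}I\preceq G_i\preceq\frac32I$. Put $\delta=2/\log n$ and $Q_i=2G_i-G_i^2$. The lower bound absorbs the additive errors, so
\begin{equation}\label{eq:steps}
(1-\delta)Q_i\preceq G_{i+1}\preceq(1+\delta)Q_i
\qquad\text{or}\qquad
\beta^{-1}G_i\preceq G_{i+1}\preceq G_i
\end{equation}
for a squaring or a sparsification, respectively. Let $\mu_i=\min\{\lambda_{\min}(G_i),\frac14\}$. The spectrum of $Q_i$ lies in $[\frac74\mu_i,1]$, so a squaring gives $\frac32\mu_iI\preceq G_{i+1}\preceq\frac32I$. For large $n$, we have $\beta\le(3/2)^{k^2/2}$ and $4\beta\le n^6$. A round thus turns $\mu$ into at least $\min\{(3/2)^{k^2/2}\mu,1/(4\beta)\}$. This preserves the invariant, and the number of rounds ensures $(4\beta)^{-1}I\preceq G_t\preceq\frac32I$.

(c) \emph{The pre-conditioner.} The identity of \cite{PS14} reads
\[
G_i^{-1}=\tfrac12\bigl(I+(2I-G_i)Q_i^{-1}(2I-G_i)\bigr).
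\]
Set $Z_t=I$. Put $Z_i=\frac12(I+(2I-G_i)Z_{i+1}(2I-G_i))$ for a squaring and $Z_i=Z_{i+1}$ for a sparsification. Suppose that $aG_{i+1}^{-1}\preceq Z_{i+1}\preceq a'G_{i+1}^{-1}$ with $a\le1\le a'$. By \eqref{eq:steps}, the same holds at index $i$ with the constants $a/(1+\delta)$ and $a'/(1-\delta)$ for a squaring, and with $a$ and $\beta a'$ for a sparsification. We start from $a=1/(4\beta)$ and $a'=\frac32$. At index $0$, the ratio of the constants is $2^{\calO(k+(\log n)/k)}\le\Theta_n^{\calO(1)}$. Dividing $Z_0$ by a fixed power of two gives $Z$.
\end{proof}

Reductions to polynomial condition numbers are known for Laplacian solvers, see \cite{CKP17}. The following one only caps the weights and is therefore continuous.

\begin{lemma}[arbitrary condition numbers]\label{lem:cap}
Let $G$ be an edge list of length $m$ with $2^{-J}I\preceq G\preceq I$, and let $M\in[2mn,4mn)$ be a power of two. For $0\le j\le J$, let $G^{(j)}$ have the weights $\min\{\omega,2^{-j}\}$, and put $\sigma_j=2^{-j}/M$ and $K_j=G^{(j)}+\sigma_jI$. Define
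\[
W_J=K_J^{-1},\qquad W_j=K_j^{-1}+\sigma_j^2K_j^{-1}W_{j+1}K_j^{-1}.
\]
Then $\frac12G^{-1}\preceq W_0\preceq G^{-1}$.
\end{lemma}

\begin{proof}
All $G^{(j)}$ have the same edges and are thus positive definite. Write $E_j=(G^{(j)})^{-1}$. By Thomson's principle, $r^\top E_ir$ is the minimum of $\sum_ef_e^2/\omega_e^{(i)}$ over all flows $f$ with divergence $r$ at the vertices $1,\dots,n$. The minimizer is the flow of the potential $E_ir$. Each edge that carries flow crosses a level cut of this potential, and all flow crosses such a cut in the same direction. Hence $|f_e|\le\norm r_1\le\sqrt n\norm r_2$. Capping at $2^{-j}$ increases each reciprocal weight by at most $2^j$. Testing with the same flow gives
\begin{equation}\label{eq:cap}
E_i\preceq E_j\preceq E_i+mn2^jI\preceq E_i+(2\sigma_j)^{-1}I,\qquad i\le j .
\end{equation}

We show $\frac12E_j\preceq W_j\preceq E_j$ by downward induction. From \eqref{eq:cap} with $i=0$ we get $E_J\preceq\sigma_J^{-1}I$. Thus $G^{(J)}\preceq K_J\preceq2G^{(J)}$, which is the case $j=J$. For the induction step, we use the identity
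\[
E_j=K_j^{-1}+\sigma_jK_j^{-2}+\sigma_j^2K_j^{-1}E_jK_j^{-1},
\]
which can be checked on the eigenvalues of $G^{(j)}$. The upper bound follows from $W_{j+1}\preceq E_{j+1}\preceq E_j+\sigma_j^{-1}I$. The lower bound follows from $W_{j+1}\succeq\frac12E_j$ and $\sigma_jK_j^{-2}\preceq K_j^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By appending an identity block, we may assume that $n$ is large. We may also round $\kappa$ and $\gamma$ up to powers of two. Put $\Gamma=\Theta_n\gamma\log\kappa$.

(a) \emph{Reduction to a graph.} Let $P'=(P+\kappa^{-1}I)/(4\gamma)$, so that $A/(4\gamma)\preceq P'\preceq A/2$. We use Gremban's double cover \cite{Gre96} on the vertices $0,\dots,2n$. Each triple $(i,j,a)$ of $P$ with $i\ne j$ gives the edges $\{i,j\}$ and $\{i+n,j+n\}$ with weight $\varrho(-a)/(8\gamma)$, and the edges $\{i,j+n\}$ and $\{i+n,j\}$ with weight $\varrho(a)/(8\gamma)$. Diagonal triples are suppressed by taking the minimum of each weight with $|i-j|$. Both $i$ and $i+n$ are joined to $0$ with weight $P_{ii}'-\sum_{j\ne i}|P_{ij}'|\ge1/(4\gamma\kappa)$, which Lemma~\ref{lem:memory} computes.

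The resulting edge list $G$ has length $m=4\eta+2n\le3(2n)^2$ and diagonal entries at most $\frac12$. With $J=\log(4\gamma\kappa)$, it satisfies
\[
2^{-J}I\preceq G\preceq I,\qquad G(x,-x)=(P'x,-P'x).
\]
We apply the preceding results with $2n$ in place of $n$. Programs may now also use the maps $x\mapsto(x,-x)$ and $(x,y)\mapsto(x-y)/2$.

(b) \emph{An exact program.} If $Z$ is symmetric and $\rho^{-1}K^{-1}\preceq Z\preceq K^{-1}$, then $t$ steps of the pre-conditioned Richardson iteration apply the symmetric matrix $Z^{[t]}=\sum_{i<t}(I-ZK)^iZ$, and
\begin{equation}\label{eq:rich}
(1-e^{-t/\rho})K^{-1}\preceq Z^{[t]}\preceq K^{-1}.
\end{equation}
The matrices $K_j$ of Lemma~\ref{lem:cap} have $m+2n$ edges and spectrum in $[\sigma_j,3m2^{-j}]$. The ratio of these bounds is $\calO(n^5)$. After scaling by a fixed power of two, Proposition~\ref{prop:chain} applies to each $K_j$. By \eqref{eq:rich}, a program of length $\Gamma^{\calO(1)}\log(1/\delta)$ applies a symmetric matrix between $(1-\delta)K_j^{-1}$ and $K_j^{-1}$.

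We use these matrices in place of $K_j^{-1}$ in the recursion for $W_0$ and call the result $\widetilde W$. With $R_j=\sigma_jK_j^{-1}$, we have
\[
W_0=\sum_{j=0}^J\sigma_j^{-1}R_0\cdots R_{j-1}R_jR_{j-1}\cdots R_0 .
\]
Each $R_j$ and its replacement have norm at most $1$ and differ by at most $\delta$. Hence $\norm{\widetilde W-W_0}_2\le(J+1)(2J+1)\delta/\sigma_J\le\frac14$ for a choice with $\log(1/\delta)=\calO(J+\log n)$. Since $G^{-1}\succeq I$, we get $\frac14G^{-1}\preceq\widetilde W\preceq2G^{-1}$.

Composing $\widetilde W$ with the two maps from (a) gives a symmetric $n\times n$ matrix between $\frac14(P')^{-1}$ and $2(P')^{-1}$, and thus between $\frac12A^{-1}$ and $8\gamma A^{-1}$. We divide it by $8\gamma$ and use \eqref{eq:rich} for $A$ with $\rho=16\gamma$ and $t=\calO(\gamma\log\kappa)$. The result is a program of length $T\le\Gamma^{\calO(1)}$ that applies a matrix within $\frac18$ of $A^{-1}$. All lists in it are computed by an $(\eta,\Gamma)$-simple map.

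(c) \emph{A circuit of fixed accuracy.} We realize the products in this program by Lemma~\ref{lem:matvec} and keep all intermediate vectors. Each operation at most doubles the largest norm of its arguments. For $\norm r_2\le1$, the exact vectors therefore have norm at most $2^T$, and the accumulated error is at most $T2^{T-p}\le\frac18$ for some $p=\calO(T+\log n)$. We obtain an $(\eta,\Gamma)$-simple map $\Psi$ with
\[
\norm{\Psi(A,P,r)-A^{-1}r}_2\le\tfrac14\qquad\text{for }\norm r_2\le1 .
\]

(d) \emph{Iterative refinement.} Let $t=\lceil\log(4\kappa/\epsilon)\rceil$ and $r_0=r$. For $i<t$, compute
\[
x_i=\Psi(A,P,r_i),\qquad r_{i+1}=2(r_i-Ax_i-e_i),
\]
where $e_i$ is the error of Lemma~\ref{lem:matvec}. If $\norm{r_i}_2\le1$, then $\norm{x_i}_2\le\kappa+1$, and $p=\calO(t+\log n)$ ensures $\norm{e_i}_2\le2^{-t}\le\frac14$. Moreover $\norm{r_i-Ax_i}_2\le\frac14$, so $\norm{r_{i+1}}_2\le1$. The output is $x=\sum_{i<t}2^{-i}x_i$. It satisfies $r-Ax=\sum_{i<t}2^{-i}e_i+2^{-t}r_t$, and hence
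\[
\norm{A^{-1}r-x}_2\le3\kappa2^{-t}\le\epsilon .
\]
Between two steps we keep only $A$, $P$, $r_i$, and the partial sum. The circuit has width $\eta\Gamma^{\calO(1)}$ and depth $t(\Gamma^{\calO(1)}+\calO(t))\le\Gamma^{\calO(1)}\log^2(1/\epsilon)$. Now \eqref{eq:convert} gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slp}]
Start the iteration $s\mapsto s(3-s^2)/2$ at $s=t\in[-1,1]$. It preserves the sign and the bound $|s|\le1$. While $|s|\le\frac12$, the modulus grows by a factor of at least $\frac{11}8$. After that, $1-|s|$ is multiplied by at most $\frac58$ in each step. So $\calO(p)$ steps give $|t(1+s)/2-\varrho(t)|\le2^{-p}$, the case $|t|\le2^{-p}$ being immediate.

Take the circuit just constructed, with accuracy $\epsilon/2$, width $w$, and depth $D$. Its values are bounded by $2^D(n+\gamma)$. Replace each $\varrho$ by this iteration, rescaled by a power of two to an interval of at least twice that size. Errors at most double from layer to layer, so $p=\calO(D+\log(n\gamma/\epsilon))$ suffices. The number of operations is $\calO(wDp)$.
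\end{proof}

\section{Possible extensions}\label{sec:ext}

We close with three questions that the present arguments do not answer.

\subsubsection*{Logarithmic overhead}
Our bounds are asymptotic, and their constants are far too large for practical use. The factor $\Theta_n$ comes from balancing the cycle length $2^k$, the $n^{1+1/k}$ keys in Lemma~\ref{lem:cycles}, and the growth of the lists under squaring. We do not know whether it can be replaced by a power of $\log n$.

\subsubsection*{Explicit networks}
The thresholds, partitions, and shifts are obtained by the probabilistic method. They do not depend on the input, and the resulting network is deterministic and correct for all admissible data. We have no efficient way to certify a particular choice of thresholds and partitions.

\subsubsection*{Other matrix classes}
The factor $\gamma$ restricts Theorem~\ref{thm:main} to matrices with a good SDD approximation. For linear elasticity at high contrast, or for general sparse positive definite matrices, it remains open whether networks of almost linear size exist.

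\begin{thebibliography}{HWAH24}

\bibitem[Adl78]{Adl78}
L.~Adleman. Two theorems on random polynomial time. In \emph{Proc. FOCS}, 1978.

\bibitem[AR94]{AR94}
N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms}, 5(2):271--284, 1994.

\bibitem[Bat68]{Bat68}
K.~E. Batcher. Sorting networks and their applications. In \emph{Proc. AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

\bibitem[BHV08]{BHV08}
E.~G. Boman, B.~Hendrickson, and S.~Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. \emph{SIAM J. Numer. Anal.}, 46(6):3264--3284, 2008.

\bibitem[BKW03]{BKW03}
A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 50(4):506--519, 2003.

\bibitem[BMM98]{BMM98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10(8):2159--2173, 1998.

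\bibitem[CGL+20]{CGL20}
J.~Chuzhoy, Y.~Gao, J.~Li, D.~Nanongkai, R.~Peng, and T.~Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In \emph{Proc. FOCS}, 2020.

\bibitem[CGP+18]{CGP18}
T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, and J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In \emph{Proc. FOCS}, 2018.

\bibitem[CKP+17]{CKP17}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{Proc. STOC}, 2017.

\bibitem[DMU26]{DMU26}
B.~D\"orich, R.~Maier, and L.~Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. \emph{ArXiv Preprint}, 2603.19043, 2026.

\bibitem[Gre96]{Gre96}
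K.~D. Gremban. \emph{Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems}. PhD thesis, Carnegie Mellon University, 1996.

\bibitem[HGE23]{HGE23}
C.~Hei{\ss}, I.~G\"uhring, and M.~Eigel. Multilevel CNNs for parametric PDEs. \emph{ArXiv Preprint}, 2304.00388, 2023.

\bibitem[HS23]{HS23}
C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. In \emph{Proc. IPCO}, 2023.

\bibitem[Huy25]{Huy25}
D.~Huybrechs. On the algorithmic construction of deep ReLU networks. \emph{ArXiv Preprint}, 2506.19104, 2025.

\bibitem[HWAH24]{HWAH24}
J.~Hertrich, C.~Wald, F.~Altekr\"uger, and P.~Hagemann. Generative sliced MMD flows with Riesz kernels. In \emph{Proc. ICLR}, 2024.

\bibitem[KBK+26]{KBK26}
A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins, and H.~S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. \emph{ArXiv Preprint}, 2606.26705, 2026.

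\bibitem[KMP22]{KMP22}
R.~Kyng, S.~Meierhans, and M.~Probst Gutenberg. Derandomizing directed random walks in almost-linear time. \emph{ArXiv Preprint}, 2208.10959, 2022.

\bibitem[KPRS22]{KPRS22}
G.~Kutyniok, P.~Petersen, M.~Raslan, and R.~Schneider. A theoretical analysis of deep neural networks and parametric PDEs. \emph{Constr. Approx.}, 55(1):73--125, 2022.

\bibitem[PS14]{PS14}
R.~Peng and D.~A. Spielman. An efficient parallel solver for SDD linear systems. In \emph{Proc. STOC}, 2014.

\bibitem[RBP26]{RBP26}
G.~Romera and J.~A. B\'arcena-Petisco. A theoretical analysis on the inversion of matrices via neural networks designed with Strassen algorithm. \emph{ArXiv Preprint}, 2501.06539, 2026.

\bibitem[RV05]{RV05}
E.~Rozenman and S.~Vadhan. Derandomized squaring of graphs. In \emph{Proc. RANDOM}, 2005.

\bibitem[ST14]{ST14}
D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35(3):835--885, 2014.

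\bibitem[Wag02]{Wag02}
D.~Wagner. A generalized birthday problem. In \emph{Proc. CRYPTO}, 2002.

\bibitem[Yar17]{Yar17}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94:103--114, 2017.

\end{thebibliography}
\end{document}
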